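# The optimal dimension-free order of matrix-free methods for nonlinear equations is attained by gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast a large system of nonlinear equations can be solved locally from residuals and products with the Jacobian and its transpose. Let the Jacobian be Lipschitz continuous and, at the solution, injective with $d$ distinct singular values. We give a parameter-free stepsize rule under which gradient descent (GD) converges from every nearby initial guess with R-order at least $2^{1/d}$. It uses one gradient per step and at most $d^2$ additional transposed products in total. Positive dimensional solution sets are covered under an error bound if $d$ is constant along them. We then prove that no matrix-free method, deterministic or randomized, has a higher order per transposed product uniformly in the dimension. Finally, when the singular values lie in an arbitrary known compact set of positive numbers, we find the dimension-free complexity up to an asymptotic factor of two, and GD attains the upper bound.

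**Keywords:** Gradient descent method; Systems of nonlinear equations; Order of convergence; Lower complexity bounds

## 1. Introduction

Large systems of nonlinear equations are usually solved by matrix-free methods, which use the Jacobian only through products with vectors. Inexact Newton methods [2] spend these products on an inner linear solver. Hao [1] proposed instead a GD method with an explicit stepsize, and observed that it converges quadratically when the nonzero singular values of the Jacobian coincide. This suggests two questions. Can GD keep pace with Newton–Krylov methods when the singular values differ? And could some other matrix-free method be faster than both?

For linear problems the answers are classical. Stepsizes can reproduce the best residual polynomial [3], and Krylov methods are optimal in high dimension [4], up to a constant factor even among randomized methods [5]. Eigenvalues can be estimated from past gradients [6]. Gu [7,8] recently proved doubly exponential convergence of cyclic gradient methods on quadratics, for almost every initial point and suitable cycle lengths. For nonlinear problems, restarted conjugate gradients converge $n$-step quadratically in $n$ variables [9]. The theory of optimal order [10], including the recent proof of the Kung–Traub conjecture [11], concerns a fixed dimension. The dimension-free bound of [12] contains a $\log\log(1/\varepsilon)$ term, but does not distinguish spectra with the same endpoints.

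In this paper, we answer both questions for local convergence in exact arithmetic. With $d$ distinct singular values, accuracy $\varepsilon$ requires $d\log_2\log(1/\varepsilon)-O(1)$ successive transposed products when the dimension is large, whatever the method (Theorem 2). Under Assumption A below, GD achieves this count up to an additive constant without knowing $d$ or the singular values (Theorem 1). The quadratic convergence in [1] is the case $d=1$, and it cannot be improved in this model. For an arbitrary known spectrum we give a formula for the complexity that is asymptotically correct within a factor of two (Theorem 3).

## 2. The problem setup and gradient descent method

We consider $F(x)=0$ with $F:\mathbb R^n\to\mathbb R^m$ and Jacobian $J(x)$. The GD method is

$$x^{k+1}=x^k-\eta\, g(x^k),\qquad g(x)=J(x)^TF(x). \tag{1}$$

**Assumption A.** There are $L\ge1$, $d\ge1$ and a zero $x^*$ with the following properties. Let $Z$ be the set of zeros in the closed ball of radius $1/L$ about $x^*$.

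- On this ball, $\|J\|\le L$, $J$ is $L$-Lipschitz, and $\operatorname{dist}(x,Z)\le L\|F(x)\|$.
- For each $z\in Z$, the matrix $J(z)^TJ(z)$ has exactly $d$ distinct nonzero eigenvalues. They are at distance at least $1/L$ from each other and from $0$.

If $J$ is Lipschitz, the assumption holds for some $d$ and $L$ whenever $J(x^*)$ is injective. It also holds, with $d$ equal to the rank, if $J$ has constant rank near $x^*$ and the nonzero singular values of $J(x^*)$ are simple.

### 2.1. How to choose the stepsizes?

A sweep of $d$ steps with the reciprocal eigenvalues as stepsizes squares the error. The difficulty is that the eigenvalues are unknown and are needed to twice as many digits in each new sweep. We recover approximate eigenvectors from the gradients of the previous sweep, and take their Rayleigh quotients with the current Jacobian. This works only while the eigenvectors remain visible in the gradient. Therefore each step misses its target by a small prescribed amount.

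If $g(x^0)=0$, we stop. Otherwise we set

$$\tau=\|g(x^0)\|^{1/9},\qquad \delta_j=\tau^{2^j+4j+7},\qquad\text{so that}\quad \delta_j^2=\tau^{4j+3}\delta_{j+1}. \tag{2}$$

**Algorithm 1.** Keep a list of vectors $w_1,w_2,\dots$, initially empty, and perform sweeps $j=0,1,\dots$. At the start of sweep $j$, let $p$ be the length of the list and $h=\delta_j\|g(x)\|$. For $l=1,2,\dots$, with $x$ the current iterate and $g=g(x)$, do the following.

1. Distinguish three cases.
   - If $l\le p$, set $\omega=\delta_j$.
   - If $l>p$ and $\|g\|\le h/\tau$, end the sweep.
   - If $l>p$ and $\|g\|>h/\tau$, set $\omega=h/\|g\|$ and append a vector $w_l$ obtained by the search below.
2. Compute the stepsize
$$\eta_l=(1+\omega)\,\frac{\|w_l\|^2}{\|J(x)w_l\|^2}. \tag{3}$$
3. For $i\le\min(l-1,p)$, replace $w_i$ by $w_i+(\eta_l/\eta_i)(g-w_i)$. If $l\le p$, replace $w_l$ by $g$.
4. Replace $x$ by $x-\eta_l g$.

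The search runs the Lanczos process for $H=J(x)^TJ(x)$ from $g$. At each stage it selects a Ritz pair $(\theta,w)$, $\|w\|=1$, with the largest $|w^Tg|$. It returns $w$ as soon as $\|Hw-\theta w\|\le\delta_j$. We will see that at most $d$ searches occur in the entire run.

### 2.2. Matrix-free methods

Let $\Lambda\subset(0,\infty)$ be nonempty and compact, with smallest element $\sigma_-^2$ and largest element $\sigma_+^2$. Let $0<\rho\le\min(1,\sigma_-)$. The class $\mathcal C(\Lambda,\rho)$ consists of the square systems, of all dimensions, with a $1$-Lipschitz Jacobian and a zero $x^*$ such that $\|x^*\|\le\rho$ and all eigenvalues of $J(x^*)^TJ(x^*)$ lie in $\Lambda$. The initial guess is $0$.

A *matrix-free method* accesses $F$ through *forward queries* $F(x)$, $J(x)v$ and *transposed queries* $J(x)^Tu$, where $\|x\|\le1$ and $u,v$ are arbitrary. A *round* is a batch of transposed queries submitted together. Forward queries can be made adaptively before, between and after the rounds. The method may know $\Lambda$, and its memory and other computations are unrestricted. Its total number of queries must have some bound $Q$ independent of $n$.

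We charge only for rounds, so our lower bounds also apply to the number of transposed products. One GD step takes one round.

For comparison with linear systems, we define

$$\gamma_r=\min_{\deg\pi\le r,\ \pi(0)=1}\ \max_{\lambda\in\Lambda}|\pi(\lambda)|,\qquad N(s)=\min\{r:\gamma_r\le e^{-s}\}\quad(s>0). \tag{4}$$

The function $N$ is positive and nondecreasing. Multiplying polynomials shows that it is subadditive.

## 3. Convergence analysis

We prove three theorems: the first gives the order of Algorithm 1, the second shows that this order is optimal, and the third treats arbitrary spectra.

**Theorem 1.** *Under Assumption A there is $\rho>0$, depending only on $d$ and $L$, with the following property. For every $x^0$ with $\|x^0-x^*\|\le\rho$, Algorithm 1 converges to a zero $x^\infty$, and*

$$\|x^k-x^\infty\|\le\tau^{2^{\lfloor k/d\rfloor}},\qquad \tau=\|g(x^0)\|^{1/9}<1 .$$

*Each step uses one residual, one product with $J^T$ and one product with $J$. The list never has more than $d$ vectors. All searches together use at most $d^2$ further products of each kind.*

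**Proof.** The constants $c,C>0$ and those in $O(\cdot)$ depend only on $d$ and $L$. We make $\tau$ as small as needed by reducing $\rho$. For $z\in Z$,

$$F(x)=J(z)(x-z)+O(\|x-z\|^2),\qquad g(x)=J(z)^TJ(z)(x-z)+O(\|x-z\|^2).$$

Taking $z$ nearest to $x$ and using Assumption A, we see that $\|g(x)\|$, $\|F(x)\|$ and $\operatorname{dist}(x,Z)$ are comparable near $x^*$. In particular, we may assume $g(x^0)\ne0$.

*Step 1: the induction hypothesis.* Consider sweep $j$. Let $g_l$ be the gradient after its $l$th step, and write $\xi=\|g_0\|$ and $\delta=\delta_j$, so that $h=\delta\xi$. Let $z\in Z$ be nearest to the first point of the sweep, and put $A=J(z)^TJ(z)$. Denote by $\lambda_1,\dots,\lambda_d$ the nonzero eigenvalues of $A$, by $P_1,\dots,P_d$ their spectral projections, and by $P_0$ the projection on the kernel.

We claim that $p\le d$ and that, with a suitable numbering of the eigenvalues, the sweep starts with $w_i\neq0$ and

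$$0<\xi\le\tau^{2j+1}\delta,\qquad \|P_ig_0\|\ge\tau^{2j}\xi,\qquad \|w_i-P_iw_i\|^2\le\tau^{1/2}\delta\,\|w_i\|^2\qquad(1\le i\le p). \tag{5}$$

For $j=0$ this holds because $p=0$ and $\xi=\tau^9=\tau\delta_0$. Assume it for $j$.

As long as the sweep has made at most $d$ steps, with stepsizes in $[1/(2L^2),2L]$, its iterates lie within $C\xi$ of $z$. Hence

$$g_l=(I-\eta_lA)g_{l-1}+O(\xi^2),\qquad \|g_l\|\le C\xi,\qquad \|H-A\|\le C\xi,\qquad \|P_0g_l\|\le C\xi\|g_l\|, \tag{6}$$

where $H=J(x)^TJ(x)$ at any of these iterates. The last estimate follows from $P_0J(z)^T=0$ and $\|F\|\le C\|g\|$. The two conditions on the steps will be verified as we proceed.

*Step 2: the steps $l\le p$.* By (5) and (6),
$$\|J(x)w_l\|^2/\|w_l\|^2=\lambda_l+O(\tau^{1/2}\delta).$$
Thus $\eta_l$ lies in the required interval, and

$$1-\eta_l\lambda_l=-\omega\,\bigl(1+O(\tau^{1/2})\bigr),\qquad c\le|1-\eta_l\lambda_i|\le C\quad(i\ne l). \tag{7}$$

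When (7) holds, we say that step $l$ *treats* $\lambda_l$. Since $\xi^2\le\tau^{2j+1}h$, relations (5)–(7) give

$$c\,\tau^{2j}h\le\|P_lg\|\le Ch \tag{8}$$

for the gradient $g$ after step $l$. This remains true while the following steps treat other eigenvalues.

*Step 3: a search stops within $d$ Lanczos steps.* Let $v=g/\|g\|$ be its starting vector. Let $\chi_r$ be the monic polynomial whose roots are the Ritz values at stage $r$, and put $\beta_r=\|\chi_r(H)v\|$. Recall that $\chi_r$ minimizes this norm among monic polynomials of degree $r$. By (6), every monic $\chi$ of degree at most $d$ with roots in $[0,L^2]$ satisfies

$$\|\chi(H)v\|=\Big(\sum_{i=1}^d\chi(\lambda_i)^2\|P_iv\|^2\Big)^{1/2}+O(\xi). \tag{9}$$

The choice $\chi(t)=\prod_i(t-\lambda_i)$ shows that $\beta_d\le C\xi$, unless the process terminates at some $r<d$ with $\beta_r=0$.

Suppose that two roots $\theta,\theta'$ of $\chi_r$ are within $1/(4L)$ of each other. At most one $\lambda_i$ lies within $1/(4L)$ of $\{\theta,\theta'\}$. Replace the factor $(t-\theta)(t-\theta')$ of $\chi_r$ by $t-\lambda_i$, or by $t-\lambda_1$ if there is no such eigenvalue. The new polynomial is monic of degree $r-1$, and its modulus is at most $C|\chi_r|$ on $\{\lambda_1,\dots,\lambda_d\}$. Therefore (9) gives $\beta_{r-1}\le C(\beta_r+\xi)$.

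Descending in $r$, we reach a stage $1\le r\le d$ at which $\beta_r\le C\xi$ and the Ritz values are $1/(4L)$-separated. The pair $(\theta,w)$ selected at this stage has $|w^Tv|\ge d^{-1/2}$. For $\psi(t)=\chi_r(t)/(t-\theta)$ we have $\psi(H)v=\psi(\theta)(w^Tv)w$, and so

$$\|Hw-\theta w\|=\frac{\beta_r}{|\psi(\theta)\,w^Tv|}\le C\xi\le\delta .$$

The search stops at this stage or earlier.

*Step 4: the steps $l>p$.* The returned pair satisfies $|w^Tv|\ge d^{-1/2}$ and $\|Aw-\theta w\|\le2\delta$. The eigenvalues of $A$ are separated, so $\|w-P_iw\|\le C\delta$ for some $i\in\{0,\dots,d\}$. Consequently

$$\|P_ig\|\ge c\|g\|>ch/\tau .$$

By (6) we have $i\ne0$, and by (8) the eigenvalue $\lambda_i$ has not been treated in this sweep. We renumber it as $\lambda_l$.

The Rayleigh quotient of $w$ is $\lambda_l+O(\delta^2+\xi)$, and $c\delta\le\omega\le\tau$. Hence (7) holds again. Since $ch\le\omega\|P_lg\|\le h$ before the step, (8) holds after it. Different steps therefore treat different eigenvalues. The sweep ends after some number $p'\le d$ of steps, and $p'$ is the new length of the list.

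*Step 5: the next sweep.* Put $g'=g_{p'}$ and $\xi'=\|g'\|$. The stopping test, (2) and (8) give

$$0<\xi'\le h/\tau\le\tau^{2j}\delta^2\le\tau^{2j+3}\delta_{j+1},\qquad \|P_ig'\|\ge c\,\tau^{2j+1}\xi'\quad(1\le i\le p'). \tag{10}$$

For $i\le p$, after each step $l\ge i$ we have

$$w_i=\prod_{a\le l,\ a\ne i}(I-\eta_aA)\,g_0+O(\xi^2). \tag{11}$$

This is clear for $l=i$. If it holds for $l$, then $g_l-w_i=-\eta_iAw_i+O(\xi^2)$. The next update therefore multiplies $w_i$ by $I-\eta_{l+1}A$, up to $O(\xi^2)$, which proves (11).

At the end of the sweep, (11) yields $\|P_iw_i\|\ge c\tau^{2j}\xi$ and $(I-\eta_iA)w_i=g'+O(\xi^2)$. By (7), $I-\eta_iA$ has a bounded inverse on the range of $I-P_i$. Thus

$$\|w_i-P_iw_i\|\le Ch/\tau\le C\tau^{-2j-1}\delta\,\|w_i\| . \tag{12}$$

The appended vectors satisfy the same relative bound by Step 4.

The zero used in the next sweep is within $C\xi$ of $z$. Because of the spectral gaps, the projections change by $O(\xi)$. This affects only the constants in the second part of (10) and in the relative bound (12). For small $\tau$,

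$$c\,\tau^{2j+1}\ge\tau^{2j+2},\qquad C\tau^{-4j-2}\delta^2=C\tau\,\delta_{j+1}\le\tau^{1/2}\delta_{j+1}.$$

This proves (5) for $j+1$.

Sweep $j$ moves the iterate by at most $C\xi\le C\tau^{2^j+6j+8}$. The iterates therefore stay near $x^*$ and converge to a zero $x^\infty$, and those of sweep $j$ are within $\tau^{2^j}$ of it. The iterate $x^k$ belongs to a sweep $j\ge\lfloor k/d\rfloor$. Finally, each search lengthens the list. There are thus at most $d$ searches, each with at most $d$ products with $H$. □

**Theorem 2.** *Let $\Lambda$ have $d$ elements. There is $c>0$, depending only on $\Lambda$, such that the following holds for every matrix-free method with at most $k$ rounds and $Q$ queries.*

*(a) If the method is deterministic, there is a system of quadratic equations in $\mathcal C(\Lambda,\rho)$, of dimension $n\le k+d+2Q+1$ and with a unique zero $x^*$, on which its output $\hat x$ satisfies*

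$$\|\hat x-x^*\|>(c\rho)^{2^{\lfloor k/d\rfloor}}.$$

*(b) If the method is randomized, the same inequality holds with probability at least $0.99$ on some smooth system in $\mathcal C(\Lambda,\rho)$, of sufficiently large dimension and with a unique zero.*

**Proof.** We prove a more general claim, which will also be used in Theorem 3.

*Claim.* Let $\Lambda\subset(0,\infty)$ be any nonempty compact set, let $s_1,\dots,s_q>0$, and suppose $k<D:=\sum_jN(s_j)$. Then (a) and (b) hold with the error bound

$$\|\hat x-x^*\|>(c\rho)^{2^{q-1}}\exp\Big(-\sum_{j=1}^q2^{q-j}s_j\Big), \tag{13}$$

where $c$ depends only on $\Lambda$, and with $n=D+2Q+1$ in (a).

The theorem follows by taking $q=\lfloor k/d\rfloor+1$ and all $s_j$ equal to a fixed $s$ with $N(s)=d$. We then replace $c$ by $ce^{-2s}$.

To prove the claim, we link hard linear systems by couplings whose derivatives vanish at the solution. The couplings force the systems to be solved in succession, but leave no trace in the spectrum.

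*Step 1: one linear block.* For $r=N(s)$ we construct a lower bidiagonal $r\times r$ matrix $B$ with

$$\operatorname{spec}(B^TB)\subset\Lambda,\qquad |(B^{-1})_{r1}|\ge e^{-s}/\sigma_+ . \tag{14}$$

We use the extremal measure of [13]. Since $\gamma_{r-1}>e^{-s}$, the Chebyshev alternation theorem gives points $\lambda_1<\dots<\lambda_r$ in $\Lambda$ at which the optimal polynomial alternates between $\pm\gamma_{r-1}$. Let $\alpha_i$ be the values at $0$ of the Lagrange basis polynomials for these points. Their signs alternate, so the weights $\mu_i=\gamma_{r-1}|\alpha_i|$ sum to $1$.

Let $T$ be the Jacobi matrix whose spectral measure at $\mathbf e_1$ has mass $\mu_i$ at $\lambda_i$. Let $T=BB^T$ be its Cholesky factorization. If $y\in\mathbb R^r$ has last coordinate zero, then $\mathbf e_1-By=\pi(T)\mathbf e_1$ for a polynomial with $\deg\pi\le r-1$ and $\pi(0)=1$. Hence

$$\|\mathbf e_1-By\|\ge\sum_i\mu_i|\pi(\lambda_i)|\ge\gamma_{r-1}\Big|\sum_i\alpha_i\pi(\lambda_i)\Big|=\gamma_{r-1}.$$

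Applying this to $y=B^{-1}\mathbf e_1-(B^{-1})_{r1}\mathbf e_r$ gives (14).

*Step 2: the nonlinear chain.* Let $B_j$ be the block for $s_j$. In case (a), put $\phi(t)=2t-t^2$. In case (b), fix a smooth $\phi$ that vanishes for $t\le1/2$ and equals $1$ for $t\ge1$. In both cases $\phi(0)=0$, $\phi(1)=1$, $\phi'(1)=0$ and $K:=\sup|\phi''|\ge2$. Define

$$b_1=\rho\sigma_-/2,\qquad t_j=b_j\operatorname{last}(B_j^{-1}\mathbf e_1),\qquad b_{j+1}=t_j^2/K,$$

where $\operatorname{last}$ denotes the last coordinate. Consider the $D$ equations

$$B_1y_1-b_1\mathbf e_1=0,\qquad B_{j+1}y_{j+1}-b_{j+1}\,\phi\big(\operatorname{last}(y_j)/t_j\big)\,\mathbf e_1=0\quad(1\le j<q). \tag{15}$$

Their unique solution is $y_j=b_jB_j^{-1}\mathbf e_1$. Since $b_1\le\sigma_-^2$ and $|t_j|\le b_j/\sigma_-$, we have $b_{j+1}\le b_j/2$. The solution therefore has norm at most $\rho$.

The Jacobian is lower bidiagonal everywhere and equals $B:=\operatorname{diag}(B_1,\dots,B_q)$ at the solution. Its nonconstant entries are $1$-Lipschitz and lie in distinct rows and columns. Thus (15) belongs to $\mathcal C(\Lambda,\rho)$.

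With $c_0=\min\{1/4,1/(K\sigma_+)\}$, estimate (14) gives

$$c_0|t_1|\ge c\rho\,e^{-s_1},\qquad c_0|t_{j+1}|\ge e^{-s_{j+1}}(c_0t_j)^2 .$$

So $|t_q|/2$ exceeds the right-hand side of (13). It remains to prevent the method from finding $t_q$, which is the $D$th coordinate of the solution.

*Step 3: deterministic methods.* We use a resisting oracle as in [4]. Append to (15) the equations $\sigma_-y=0$ in $2Q+1$ new variables, which span a space $W$. Call the resulting map $\widehat F$. The system presented to the method is $F(x)=U\widehat F(V^Tx)$, where $U$ and $V$ are orthogonal.

During the run, $V$ and $U$ are defined only as isometries on subspaces $X$ and $Y$, initially $\{0\}$. They are extended as follows.

- If the method submits a point $x$ or a vector $v$ outside $VX$, we add a *filler* from $W\setminus X$ to $X$. We extend $V$ so that its range contains the submitted vector. The output is handled in the same way. A submitted vector $u$ is handled likewise with $U$ and $Y$.
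- The answer is computed for $\widehat F$. It is added to $Y$ for a forward query and to $X$ for a transposed query. The isometry is extended arbitrarily and then applied to the answer.

In a round, all submitted vectors are processed before any answer. Each query adds at most two dimensions to either space, so a filler is always available. At the end we complete $U$ and $V$ to orthogonal matrices. The resulting $F$ belongs to $\mathcal C(\Lambda,\rho)$ and is consistent with all answers.

Let $S_i$ be the span of the first $i$ coordinate vectors of (15). For $x,v\in S_i+W$ and $u\in S_{i+1}+W$, the bidiagonal structure and $\phi(0)=0$ imply

$$\widehat F(x),\quad \widehat J(x)v,\quad \widehat J(x)^Tu\ \in\ S_{i+1}+W. \tag{16}$$

By induction, $X\subset S_i+W$ and $Y\subset S_{i+1}+W$ as long as at most $i$ rounds have been answered. Since $k<D$, the $D$th coordinate of $V^T\hat x$ is zero. The error is at least $|t_q|$.

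*Step 4: randomized methods.* We combine flat couplings, as in [14], with sequential sampling of a random rotation, as in [5,15]. This time $\widehat F$ consists of (15) and $R-1$ copies of the equations $By=0$ in new variables. We regard the unknown as a $D\times R$ matrix whose first column is the unknown of (15).

Let $U$ and $V$ be independent Haar orthogonal matrices. Given the part already exposed, each is a uniformly distributed isometry between the orthogonal complements. They can therefore be sampled by the procedure of Step 3, with two changes: the fillers are independent standard Gaussian $D\times R$ matrices, and the arbitrary extensions are uniformly random.

Draw the $2Q+1$ possible fillers in advance, and let $\Omega\subset\mathbb R^R$ be the span of their rows. Now let $W$ be the space of matrices with all rows in $\Omega$. It contains the fillers and is invariant under left multiplication by $B$ and $B^T$.

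Let $\vartheta$ be the length of the projection of $\mathbf e_1\in\mathbb R^R$ on $\Omega$. By symmetry, $\mathbb E\vartheta^2\le D(2Q+1)/R$. For large $R$ we thus have $\vartheta\le\frac14\min_j|t_j|$ with probability at least $0.99$. Assume this event.

Let $x=x'+x''$, with $x'\in S_i$, $x''\in W$ and $\|x\|\le1$. The first column of $x''$ has norm at most $\vartheta\|x''\|$, and its other columns are those of $x$. Hence $\|x''\|\le2$. All coordinates of the first column of $x$ beyond the $i$th are therefore at most $\frac12\min_j|t_j|$ in modulus. The couplings that depend on these coordinates vanish, together with their derivatives.

It follows that (16) holds for $\|x\|\le1$, and the induction of Step 3 applies. We may assume $\|\hat x\|\le1$, because projection on the unit ball does not increase the error. The error is then at least $|t_q|/2$. By averaging, some fixed pair $U,V$ gives this error with probability at least $0.99$ over the randomness of the method. □

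For a general compact set $\Lambda$, let $T(\varepsilon)$ be the least number of rounds with which a matrix-free method achieves $\|\hat x-x^*\|\le\varepsilon$, with probability at least $1/2$, on every system in $\mathcal C(\Lambda,\rho)$. Let $T_{\rm GD}(\varepsilon)$ be the same quantity for the GD method (1) with positive stepsizes chosen in advance from $\Lambda$, $\rho$ and $\varepsilon$. We write

$$E=\log(1/\varepsilon),\qquad \Phi(E)=\sum_{l\ge1,\ 2^l\le E}N(E/2^l).$$

This sum is the cost of successively doubling the number of correct digits by optimal linear solves.

**Theorem 3.** *Fix a nonempty compact set $\Lambda\subset(0,\infty)$ and a sufficiently small $\rho>0$. As $\varepsilon\to0$,*

$$\max\{\tfrac12\Phi(E),\,N(E)\}-O(1)\ \le\ T(\varepsilon)\ \le\ T_{\rm GD}(\varepsilon)\ \le\ (1+o(1))\,\Phi(E).$$

*If $\Lambda$ has $d$ elements, both complexities equal $d\log_2E+O(1)$. If $N(2s)/N(s)\to2$ as $s\to\infty$, both equal $(1+o(1))N(E)$.*

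**Proof.** *Lower bounds.* Put $u=\max\{1,\log(1/(c\rho))\}$, with $c$ as in (13). The claim with $q=1$ and $s_1=E-u$ gives $T(\varepsilon)\ge N(E-u)\ge N(E)-N(u)$.

Next take $q=\lfloor\log_4(E/u)\rfloor$ and $s_{q-i}=E/2^{2i+1}$ for $0\le i<q$. Then
$$\sum_j2^{q-j}s_j=E(1-2^{-q}),\qquad 2^{q-1}u\le2^{-q}E,$$
so the right-hand side of (13) is at least $\varepsilon$. By monotonicity,

$$T(\varepsilon)\ge\sum_{i<q}N(E/2^{2i+1})\ge\frac12\sum_{l=1}^{2q}N(E/2^l)\ge\frac12\Phi(E)-O(1).$$

*Upper bounds.* Write $y=x-x^*$ and $A=J(x^*)^TJ(x^*)$. A step with $\eta\le\sigma_-^{-2}$ maps $y$ to $(I-\eta A)y+O(\|y\|^2)$. For small $\rho$, the stepsize $\sigma_+^{-2}$ reduces the error by a fixed factor. We can therefore reach any fixed accuracy in $O(1)$ steps.

If $\Lambda$ has $d$ elements, their reciprocals as stepsizes reduce $\|y\|$ to $O(\|y\|^2)$ in $d$ steps. Together with Theorem 2 and $\Phi(E)=d\log_2E+O(1)$, this settles the finite case.

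Let $\Lambda$ be infinite. By alternation, the optimal polynomial of degree $N(s)$ has all its roots in $[\sigma_-^2,\sigma_+^2]$. We call the sequence of their reciprocals the *$s$-cycle*. Each factor $I-\eta A$ in it has norm at most $\kappa^2$, where $\kappa=\sigma_+/\sigma_-$, and the full product has norm at most $e^{-s}$. By subadditivity, $a=\lim_{s\to\infty}N(s)/s$ exists.

If $a>0$, then $\Phi(E)\sim aE$. Fix a large $s$. Once $\|y\|$ is small, each $s$-cycle multiplies it by at most $2e^{-s}$. Hence
$$T_{\rm GD}(\varepsilon)\le \frac{N(s)}{s-\log2}\,E+O(1).$$
Letting $s\to\infty$ gives the upper bound.

If $a=0$, fix an integer $M\ge1$. Choose $s_0$ with $s_0\ge2MN(s_0)\log\kappa+\log2$. In an arbitrary $s$-cycle, insert the $s_0$-cycle after every $MN(s_0)$ steps. This multiplies the length by at most $1+1/M$.

The product over each complete period now has norm at most $1/2$. Products of consecutive factors therefore decay geometrically with their length, with constants independent of $s$. By discrete variation of constants, the modified cycle maps every sufficiently small error $y$ to an error of norm at most

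$$e^{-s}\|y\|+C_M\|y\|^2 .$$

Here $C_M\ge1$ and the smallness threshold are independent of $s$.

Consequently, for large $t$, the modified $(t+1)$-cycle improves the bound $2C_M\|y\|\le e^{-t}$ to $2C_M\|y\|\le e^{-2t}$. Apply this successively with $t=E/2^l$, starting from a bounded value of $t$ and ending with $l=1$. Since $N(t+1)\le N(t)+N(1)$, we obtain

$$T_{\rm GD}(\varepsilon)\le(1+1/M)\,\Phi(E)+O(\log E).$$

As $\Lambda$ is infinite, $N(s)\to\infty$, and so $\log E=o(\Phi(E))$. Letting $M\to\infty$ completes the upper bound.

Finally, suppose $N(2s)/N(s)\to2$. Then $N(E/2^l)/N(E)\to2^{-l}$ for each $l$. These ratios are at most $(2/3)^l$ while $E/2^l$ exceeds a constant, and the remaining terms of $\Phi$ sum to $O(1)$. Hence $\Phi(E)\sim N(E)$. □

**Remark.**

- Theorem 2 covers Newton–Krylov methods, the stochastic GD method of [1], and methods with arbitrary line searches, provided that they fit the model of Section 2.2. Applied to $f=\frac12\|F\|^2$, it also bounds minimization methods that use only values and gradients, such as nonlinear conjugate gradients and BFGS.
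- The dimension in Theorem 2 must grow with the number of queries. If $Q$ is much larger than $n$, forward queries alone can assemble the Jacobian and run Newton's method. For deterministic methods, a dimension proportional to $Q+k+d$ is already enough.

## 4. Examples

The following examples are worked out analytically.

### 4.1. An example with positive dimensional solutions

Let $S$ be a symmetric positive definite matrix. Consider $F(X)=X^TX-S$, with values in the symmetric matrices, where $X$ has at least as many rows as columns. At every solution, $JJ^T$ is the map $Y\mapsto2(SY+YS)$. Its eigenvalues are twice the pairwise sums of the eigenvalues of $S$. The Jacobian is thus surjective with a constant spectrum along the solution set, and Assumption A holds. If $S$ has two distinct eigenvalues, then $d=3$. Algorithm 1 then has R-order at least $2^{1/3}$ for every size of $X$.

### 4.2. An example with a continuous spectrum

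For $\Lambda=[\sigma_-^2,\sigma_+^2]$ with $\kappa>1$, Chebyshev polynomials give $N(s)\sim s/\log\frac{\kappa+1}{\kappa-1}$. By Theorem 3, the nonlinear problem has asymptotically the same cost as the linear one, and GD attains the leading constant.

### 4.3. Two examples with clustered spectra

Spectra with a single accumulation point arise for integral equations of the second kind. Let $\Lambda=\{1\}\cup\{1+a_j:j\ge1\}$, where $a_j$ decreases to $0$. Placing roots at the first $r$ points gives $\gamma_r\le a_1\cdots a_r$. Interpolation at any $r+1$ points gives $\gamma_r\ge1/\sum_i|\alpha_i|$, where $\alpha_i$ are the values at $0$ of the Lagrange basis polynomials.

For $a_j=j^{-b}$ with $b>0$, the points $j=r+1,\dots,2r+1$ yield $\log(1/\gamma_r)=br\log r+O(r)$. Theorem 3 is then sharp:

$$T(\varepsilon)\sim T_{\rm GD}(\varepsilon)\sim \frac{E}{b\log E}.$$

For $a_j=e^{-j}$, the points $j=1,\dots,r+1$ yield $\log(1/\gamma_r)=r^2/2+O(r)$. Hence $N(E)\sim\sqrt{2E}$ and $\Phi(E)\sim(1+\sqrt2)N(E)$. In this case $T(\varepsilon)\ge1.2\,N(E)$ for small $\varepsilon$, so the nonlinearity increases the leading term of the complexity.

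## 5. Conclusions

When the Jacobian at a regular zero has $d$ distinct singular values, the best dimension-free order per transposed product is exactly $2^{1/d}$. Memory, momentum, randomization and parallel products cannot raise it. The GD method attains it from every nearby initial guess without prior spectral information. For an arbitrary known spectrum, GD with predetermined stepsizes is asymptotically optimal within a factor of two.

We have not determined the exact leading constant for spectra such as the last one in Section 4.3. All results are local and assume exact arithmetic, and the behavior of Algorithm 1 in floating point arithmetic remains to be studied.
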